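# The Complexity of the Shapley Value in Opt-Out Synergy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opt-out synergy game of Liben-Nowell, Sharp, Wexler, and Woods, the players are the vertices of a graph. Each participant pays a cost $c$ and gains a benefit $b$ per participating neighbor, and a coalition activates its most profitable subset. The game is monotone and supermodular, so its Shapley value has a fully polynomial-time randomized approximation scheme (FPRAS). Exact computation was known to be efficient when $b\ge 3c/4$. We determine how far this range extends. For fixed positive rationals $b$ and $c$, the Shapley value is computable in polynomial time if $b>c/2$ and is #P-hard otherwise. On graphs of maximum degree at most $\Delta$, it is #P-hard when $c/\Delta<b\le c/2$ and computable in polynomial time in all other cases. We also give lower bounds for deterministic approximation on graphs of unbounded degree. If costs and benefits are individual weights written in binary, the FPRAS can be made deterministic if and only if promise-BPP equals promise-P. Without weights, making it deterministic for any fixed $b<c/2$ would derandomize the estimation of acceptance probabilities of Boolean formulas.

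## 1 Introduction

The Shapley value pays each player in a coalitional game her expected marginal contribution when the players arrive in random order. If the players are the nodes of a network, this payment measures a node's importance. Its definition involves exponentially many coalitions, so its usefulness depends on whether the structure of the game permits a faster computation.

Liben-Nowell, Sharp, Wexler, and Woods [9] studied this question for monotone supermodular games. They gave an FPRAS (see Maleki [10] for a corrected proof). They also showed that no deterministic algorithm matches it, and that randomized algorithms cannot efficiently attain much greater precision. These lower bounds hide information behind an oracle, so they do not apply when the algorithm is given a short description of the game.

Their paper ends with a game that has such a description. Each vertex of a graph pays $c$ to participate and receives $b$ for each participating neighbor, and members of a coalition may opt out. They suggest the Shapley value of this *opt-out synergy game* as a measure of influence. They report that it can be computed exactly when $b\ge 3c/4$, and they use sampling for smaller $b$. In this paper we ask when exact computation is possible, and what it would take to replace sampling by a deterministic algorithm.

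### 1.1 Related Work: Exact Shapley Values

When $c=0$, the game is the induced subgraph game of Deng–Papadimitriou [5], in which Shapley value is proportional to degree. Michalak et al. [11] give polynomial-time formulas for several other network games by summing over local events, as we do in Section 3. Exact computation is #P-hard for weighted majority games [5], matching games [3], and connectivity games [18]. Among supermodular games, it is #P-hard for bankruptcy games, though these have a pseudo-polynomial algorithm [2]. For the opt-out synergy game, we know of no earlier hardness result and no improvement on the range $b\ge 3c/4$.

Our reduction recovers counts from Shapley values by attaching structures of varying length and solving a linear system, a standard method used for example in [3]. Our gadgets spread chords evenly along a path, in the spirit of the strongly balanced graphs of Ruciński–Vince [16]. They simulate the nullity function of a bicircular matroid. Giménez–Noy [6] prove hardness for the Tutte polynomials of these matroids, but we need a different quantity and prove its hardness directly.

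### 1.2 Related Work: Circuits and Derandomization

Section 5 builds on three classical ideas: simulating circuits by cuts with geometrically decreasing weights [7], protecting gates by replication [13], and computing slice functions without negations [4]. Karakostas [8] related the derandomization of monotone circuits to that of general circuits. The oracle lower bounds of [9] likewise place their hidden information on coalitions of a single size.

### 1.3 Our Results

Our main result (Theorems 3 and 4) classifies exact computation for all fixed positive rationals $b,c$ and every degree bound $\Delta\ge3$.

| Range | Shapley value on graphs of maximum degree at most $\Delta$ |
|---|---|
| $b>c/2$ | polynomial time, even with no degree bound |
| $c/\Delta<b\le c/2$ | #P-hard |
| $b\le c/\Delta$ | identically zero |

Thus the constant $3/4$ of [9] can be lowered to any constant above $1/2$, but not to $1/2$ unless $\mathsf{FP}=\#\mathsf P$. Hardness then persists until the degree bound makes every coalition worthless. In the hard range, approximation in time $\mathrm{poly}(n,\log(1/\varepsilon))$ is impossible unless $\mathsf{BPP}=\mathsf P^{\#\mathsf P}$ (Corollary 8).

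Our second result (Theorem 9) concerns deterministic approximation with no degree bound. The weighted game has a deterministic fully polynomial-time approximation scheme (FPTAS) exactly when promise-BPP equals promise-P. Even a deterministic scheme whose running-time exponent is $o(1/\varepsilon)$ would imply circuit lower bounds for NP. For the unweighted game with any fixed $b<c/2$, an FPTAS would derandomize the estimation of acceptance probabilities of formulas.

Section 2 defines the model. Section 3 gives the exact algorithm, Section 4 the matching hardness result, and Section 5 the lower bounds for deterministic approximation.

## 2 Model and Definitions

Let $G$ be a simple graph on a set $N$ of $n$ players, and let $e(S)$ count the edges inside $S\subseteq N$. The participants $S$ earn $2b\,e(S)-c|S|$. We divide by $2b$ and write $\lambda=c/(2b)$.

**Definition 1.** *The* opt-out synergy game *on $G$ with parameter $\lambda>0$ is*
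$$v_O(A)=\max_{S\subseteq A}v(S),\qquad\text{where } v(S)=e(S)-\lambda|S|.$$
*In the* weighted *game, each edge has a nonnegative rational benefit and each vertex a nonnegative rational cost, written in binary, and $v(S)$ is the total benefit inside $S$ minus the total cost of $S$.*

In both versions, $v$ is supermodular. Hence $v_O$ is monotone, supermodular, and computable in polynomial time [9, Lemma 9]. In particular, the marginal contribution
$$\partial_z(A)=v_O(A\cup\{z\})-v_O(A),\qquad A\subseteq N\setminus\{z\},$$
is nonnegative and nondecreasing in $A$.

Let $A_p$ contain each player other than $z$ independently with probability $p$. We use Owen's formula [14] for the Shapley value of $z$, which is valid in every game:
$$\phi_z=\int_0^1 E[\partial_z(A_p)]\,dp. \tag{1}$$
An *$\varepsilon$-approximation* is a number within $\varepsilon\phi_z$ of $\phi_z$. An FPTAS finds one deterministically in time polynomial in the input length and $1/\varepsilon$. All #P-hardness statements refer to polynomial-time Turing reductions.

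## 3 An Algorithm to Compute the Shapley Value

When $\lambda\le1$, one edge pays for one vertex. Each connected component therefore participates or opts out as a whole.

**Lemma 2.** *If $\lambda\le1$, then $v_O(A)=\sum_C\max\{0,v(C)\}$, where $C$ ranges over the components of $G[A]$. This also holds when loops and parallel edges are allowed.*

*Proof.* The maximization splits over components. A nonempty proper subset of a component can be enlarged by an adjacent vertex, which raises its value by at least $1-\lambda\ge0$. So either the empty set or the whole component is optimal. □

**Theorem 3.** *Fix a rational $\lambda<1$, and let $K=\lceil 1/(1-\lambda)\rceil-1$. The Shapley value can be computed exactly in time $n^{K+O(1)}$.*

*Proof.* A component containing a cycle has nonnegative value. A tree on $t$ vertices has value $-w_t$, where $w_t=1-(1-\lambda)t$, and $w_t>0$ exactly when $t\le K$.

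Let $\mathcal T$ consist of the nonempty sets of at most $K$ vertices that induce trees. Let $\Gamma(T)$ be the set of vertices outside $T$ with a neighbor in $T$. By Lemma 2,
$$v_O(A)=v(A)+\sum_{T\in\mathcal T}w_{|T|}\cdot\mathbf 1[T\subseteq A,\ \Gamma(T)\cap A=\emptyset].$$
Apply (1) to each term, writing $t=|T|$ and $s=|\Gamma(T)|$:
$$\phi_z=\frac{\deg z}{2}-\lambda+\sum_{T\in\mathcal T:\,z\in T}w_t\frac{(t-1)!\,s!}{(t+s)!}-\sum_{T\in\mathcal T:\,z\in\Gamma(T)}w_t\frac{t!\,(s-1)!}{(t+s)!}.$$
There are $O(n^K)$ terms. □

The range $b\ge3c/4$ is the case $K\le2$, in which only isolated vertices and isolated edges need to opt out.

## 4 Lower Bounds for Computing the Shapley Value

If $G$ has maximum degree at most $\Delta$ and $\lambda\ge\Delta/2$, then $e(S)\le\lambda|S|$ for all $S$, so $v_O$ is zero. In this section we show that every remaining case is hard.

**Theorem 4.** *Fix an integer $\Delta$ and a rational $\lambda$ with $1\le\lambda<\Delta/2$. Computing the Shapley value of a given player is #P-hard on graphs of maximum degree at most $\Delta$.*

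The difficulty is that every vertex of a gadget is itself a player, and may be missing from a coalition. We will build long *wires* that are worthless unless they are complete. By giving wires very different lengths, we can separate their failures algebraically from those of all other vertices.

Let $d$ be the denominator of $\lambda$ in lowest terms, and put $u=1/d$.

**Lemma 5.** *For all sufficiently large $L$, the following graphs on $L$ vertices, of maximum degree at most $\Delta$, can be constructed in time $\mathrm{poly}(L)$.*

*(a) If $L\lambda-u$ is an integer, a* hub *$B$, which satisfies $v(B)=-u$ and $v(T)\le-u$ for every nonempty $T\subseteq B$.*

*(b) If $L\lambda+u$ is an integer, a* wire *$W$, which has two ends $x_1,x_L$ of degree at most $\Delta-1$. The function $g(T)=v(T)+|T\cap\{x_1,x_L\}|$ satisfies $g(W)=u$ and $g(T)\le0$ for every $T\subsetneq W$.*

*Proof.* Let $\mu=\lambda-1$. Put $f(t)=\lceil\mu t\rceil$ for a hub and $f(t)=\lfloor\mu t\rfloor$ for a wire. Start with the path $x_1,\dots,x_L$. We will add $a_t=f(t)-f(t-1)$ further edges at $x_t$, which we call the chords *owned* by $x_t$.

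Give each vertex $\Delta$ slots, and reserve $2+a_t$ of them at $x_t$. This is possible because $\Delta>2\lambda\ge\mu+2$, so $a_t\le\lceil\mu\rceil\le\Delta-2$. Add the chords one at a time, using a reserved slot at the owner and an unreserved slot at the other endpoint. Throughout this process, the number of free unreserved slots is at least
$$\Delta L-2L-2f(L)\ge(\Delta-2\lambda)L-2.$$
For large $L$, these slots lie on more than $\Delta+1$ vertices. We can therefore always choose an endpoint that is distinct from the owner and not yet adjacent to it. The resulting graph is simple and has the required degrees.

Let $\rho(t)=f(t)-\mu t$. Split a set $T$ into maximal runs $\{x_{s+1},\dots,x_t\}$. Every edge inside $T$ is a path edge within a run or a chord owned by a member of $T$. Hence
$$v(T)\le\sum_{\text{runs}}\big[(t-s-1)+f(t)-f(s)-\lambda(t-s)\big]=\sum_{\text{runs}}\big[\rho(t)-\rho(s)-1\big],$$
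with equality when $T$ is the whole graph.

For a hub, $\rho$ takes values in $[0,1-u]$, with $\rho(0)=0$ and $\rho(L)=1-u$. Each run contributes at most $-u$, and the whole path contributes exactly $-u$.

For a wire, $\rho$ takes values in $[u-1,0]$, with $\rho(0)=0$ and $\rho(L)=u-1$. Thus $g(W)=(u-1)-1+2=u$. In the bound on $g(T)$ for $T\ne W$, a run containing neither end contributes at most $-u$. A run containing only the end $x_1$ contributes $\rho(t)\le0$. A run containing only the end $x_L$ contributes $\rho(L)-\rho(s)\le0$. □

In each case, the permitted lengths are all large members of one residue class modulo $d$. A hub has total unused degree at least $(\Delta-2\lambda)L$.

Now let $\mathcal M$ be a multigraph, possibly with loops. Replace each vertex of $\mathcal M$ by a hub and each edge by a wire. Join the two ends of each wire, by one edge each, to *attachment vertices* in the corresponding hubs. With hubs of size $O(|E(\mathcal M)|)$, this gives a simple graph $G$ of maximum degree at most $\Delta$. We fix the hubs and attachment vertices, leaving the wire lengths to be chosen later.

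For a coalition $A$, let $I(A)$ be the set of edges of $\mathcal M$ whose wires lie entirely in $A$. For $I\subseteq E(\mathcal M)$, define
$$\beta(I)=\max_{U\subseteq V(\mathcal M)}\big(\#\{\text{edges of } I\text{ inside }U\}-|U|\big).$$

**Lemma 6.** *The value $v_O(A)$ is determined by $I(A)$ and the set of hub vertices in $A$, independently of the wire lengths. If $A$ contains every hub vertex, then $v_O(A)=u\,\beta(I(A))$.*

*Proof.* Fix the set $Y$ of participating hub vertices, and optimize each wire $W$ separately. A proper subset $T$ of $W$ adds at most $g(T)\le0$. The whole wire adds $u$ if both attachments lie in $Y$, and at most $u-1\le0$ otherwise. Therefore
$$v_O(A)=\max_Y\Big[v(Y)+u\cdot\#\{e\in I(A):\text{both attachments of }e\text{ lie in }Y\}\Big],$$
where $Y$ ranges over sets of hub vertices in $A$. This proves the first claim.

If all hub vertices are available, Lemma 5(a) shows that we lose nothing by enlarging $Y$ to the union of the hubs it meets. Each of these hubs has value $-u$, which proves the second claim. □

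Given a simple graph $H$ with $h$ vertices and $m\ge1$ edges, define a multigraph $\mathcal M_H$ as follows. Add a new vertex $s$, joined to every vertex of $H$ by an edge of *type 1*. Replace each edge of $H$ by two parallel edges, of *types 2 and 3*. Keep each edge of type $j$ independently with probability $y_j$, and let $P_H(y_1,y_2,y_3)$ be the probability that the component of $s$ is a tree. This is a polynomial in $y_1,y_2,y_3$.

**Lemma 7.** *The number of vertex covers of $H$ can be computed in polynomial time from the coefficients of $P_H$.*

*Proof.* Let $\mathrm{cov}(U)$ count the edges of $H$ with an endpoint in $U$, and put $t_j=y_j/(1-y_j)$. The component of $s$ equals a given tree exactly when the edges of that tree are kept and all other edges touching its vertices are deleted. Summing over trees and grouping parallel edges gives
$$P_H=(1-y_1)^h\sum_{U\subseteq V(H)}\big((1-y_2)(1-y_3)\big)^{\mathrm{cov}(U)}\,\tau(U).$$
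Here $\tau(U)$ is the sum, over spanning trees of $H[U]$ with $s$ joined to all of $U$, of the product of the edge weights. An edge at $s$ has weight $t_1$, and an edge of $H$ has weight $t_2+t_3$.

This is an identity of rational functions, so we may substitute values that are not probabilities. Take
$$y_1=\frac12,\qquad y_2=\frac{x}{1+x},\qquad y_3=\frac{-x}{1-x}.$$
Then $t_1=1$ and $t_2+t_3=0$. Only the star centered at $s$ contributes to $\tau(U)$, so $\tau(U)=1$ and
$$P_H=2^{-h}\sum_{U\subseteq V(H)}\xi^{\mathrm{cov}(U)},\qquad\text{where }\xi=\frac1{1-x^2}.$$
Evaluate at $x=2,\dots,m+2$ and interpolate in $\xi$. The coefficient of $\xi^m$ is $2^{-h}$ times the number of vertex covers. □

*Proof of Theorem 4.* Counting vertex covers is #P-hard [15], so it suffices to compute $P_H$ from Shapley values. Let $\mathcal M$ be $\mathcal M_H$ with a loop added at $s$. Build $G$ using wires of length $L_j$ for the edges of type $j$, and a wire of length $\ell$ for the loop. Let $z$ be a vertex of the loop's wire.

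By Lemma 6, $\partial_z(A)=0$ unless $A$ contains the other $\ell-1$ vertices of that wire. Suppose that it does. Let $Q(y_0,y_1,y_2,y_3)$ be the expected marginal contribution of $z$ when, independently, each hub vertex is present with probability $y_0$ and each wire of type $j$ is complete with probability $y_j$. By Lemma 6, this polynomial is well defined and does not depend on the wire lengths. Moreover,
$$E[\partial_z(A_p)]=p^{\ell-1}Q(p,p^{L_1},p^{L_2},p^{L_3}).$$

Let $D$ be the largest of $h$, $m$, and the number of hub vertices. Then $Q$ has degree at most $D$ in each variable. Choose permitted lengths of polynomial size with
$$L_1>D,\qquad L_2>D(1+L_1),\qquad L_3>D(1+L_1+L_2).$$
Distinct monomials of $Q$ now become distinct powers of $p$. Thus $Q$ can be read off from the expansion $Q(p,p^{L_1},p^{L_2},p^{L_3})=\sum_{k=0}^Jc_kp^k$, where $J=D(1+L_1+L_2+L_3)$. By (1),
$$\phi_z=\sum_{k=0}^J\frac{c_k}{\ell+k}.$$
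Compute $\phi_z$ for the $J+1$ smallest permitted values of $\ell$. The resulting linear system has a Cauchy matrix, which is nonsingular. We therefore recover $Q$ in polynomial time.

Finally, set $y_0=1$, so that all hub vertices are present. By Lemma 2 with parameter $1$, the value $\beta(I)$ is the sum over components of $\max\{0,\#\text{edges}-\#\text{vertices}\}$. Adding the loop leaves $\beta$ unchanged if the component of $s$ is a tree, and raises it by one otherwise. Lemma 6 then gives
$$P_H(y_1,y_2,y_3)=1-Q(1,y_1,y_2,y_3)/u,$$
and Lemma 7 completes the reduction. □

Two further limitations follow. The first is an analog, for explicitly given games, of the oracle bound on precision in [9]. The second shows that, unless $\mathsf{FP}=\#\mathsf P$, the running time in Theorem 3 cannot be made polynomial in both $n$ and $K$.

**Corollary 8.** *(a) In the setting of Theorem 4, there is no bounded-error randomized $\varepsilon$-approximation algorithm running in time $\mathrm{poly}(n,\log(1/\varepsilon))$ unless $\mathsf{BPP}=\mathsf P^{\#\mathsf P}$.*

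*(b) If $\lambda<1$ is part of the input, with numerator and denominator in unary, exact computation is #P-hard on graphs of maximum degree at most three.*

*Proof.* For (a), $\phi_z$ is a multiple of $1/(d\cdot n!)$ in $[0,\Delta]$. An approximation with $\varepsilon=1/(3\Delta d\cdot n!)$ determines it exactly.

For (b), suppose $\lambda\in[1-1/n,1]$. By Lemma 2, $v_O(A)$ is the sum of $v(C)$ over the components $C$ that contain a cycle. So $\phi_z$ is affine in $\lambda$ on this interval. Its values at $1-1/n$ and $1-1/(2n)$ determine its value at $1$, which is #P-hard to compute by Theorem 4. □

## 5 Lower Bounds for Deterministic Approximation

We now drop the degree bound and ask whether the FPRAS needs its randomness. To *estimate* a Boolean circuit or formula $C$ is to compute, deterministically and within an additive $1/10$, the fraction $\mathrm{acc}(C)$ of inputs it accepts. It is standard that circuits can be estimated in polynomial time if and only if promise-BPP equals promise-P. We count the inputs of a circuit in its size.

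**Theorem 9.** *(a) The Shapley value of the weighted game has an FPTAS if and only if promise-BPP equals promise-P.*

*(b) Fix a rational $\lambda>1$. If the Shapley value of the unweighted game has an FPTAS, then Boolean formulas can be estimated in polynomial time.*

*(c) There is a constant $\kappa>0$ with the following property. Suppose that, for some fixed $\varepsilon\in(0,\kappa)$, the weighted game has a deterministic $\varepsilon$-approximation algorithm running in time $O(L^{\kappa/\varepsilon})$ on inputs of length $L$. Then circuits with $m$ inputs and size at most $2^{\varepsilon m}$ can be estimated in time $O(2^{m/2})$. The same holds for the unweighted game with fixed rational $\lambda>1$, with formulas in place of circuits and $\kappa$ depending on $\lambda$.*

Murray and Williams [12] prove the following. Suppose that, for some $\varepsilon>0$, time $O(2^{(1-\varepsilon)m})$ suffices to distinguish unsatisfiable $m$-input circuits of size $2^{\varepsilon m}$ from those accepting at least a quarter of their inputs. Then for every $k$, some language in NP has no circuits of size $n^k$. This lower bound therefore follows from the weighted hypothesis in (c).

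To prove Theorem 9, we make one player's marginal contribution compute a prescribed monotone function, even when some of the players doing the computation are absent.

**Definition 10.** *Consider a game with input players $X=\{1,\dots,M\}$ and a further player $z$. For $x\in\{0,1\}^M$ and $q\in[0,1]$, let $A$ contain the inputs $j$ with $x_j=1$, and each player outside $X\cup\{z\}$ independently with probability $1-q$. The game* realizes *$F:\{0,1\}^M\to\{0,1\}$ with constants $\gamma>0$ and $\alpha\ge1$ if, for all $x$ and $q$,*
$$\gamma(1-\alpha q)F(x)\le E[\partial_z(A)]\le\gamma F(x).$$

Since $\partial_z\ge0$, the lower bound only needs to be checked for $q<1/\alpha$. Our monotone circuits and formulas use AND and OR gates with two distinct arguments.

**Lemma 11.** *Given a monotone circuit for $F$, we can construct in polynomial time a weighted game that realizes $F$ with $\gamma=1/2$ and $\alpha=8$.*

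*Proof.* Insert an identity gate after each input. Let $g$ be the resulting number of gates, and put $r=\lceil\log_2g\rceil+1$. Replace each gate by $2r$ vertices, called its copies, and add two vertices $o$ and $z$. Assign predecessors and thresholds as follows.

| Vertex | Predecessors | Threshold |
|---|---|---|
| copy of an identity gate | its input player | $1/2$ |
| copy of an OR gate | all copies of both arguments | $1/2$ |
| copy of an AND gate | all copies of both arguments | $2r+1/2$ |
| $o$ | all copies of the output gate | $1/2$ |
| $z$ | $o$ | $1/2$ |

List these vertices in topological order as $y_1,\dots,y_T=z$, with thresholds $\theta_t$, and put $\omega_t=4^{T-t}$. Join $y_t$ to each predecessor by an edge of benefit $\omega_t$, and give it cost $\omega_t\theta_t$. Inputs have cost zero. Then
$$v(S)=\sum_{y_t\in S}\omega_t\big(|\mathrm{pred}(y_t)\cap S|-\theta_t\big).$$

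Every coalition has an optimal subset $S$ containing all its input players. An available vertex $y_t$ lies in $S$ exactly when $|\mathrm{pred}(y_t)\cap S|>\theta_t$. Otherwise, switching its membership would gain at least $\omega_t/2$ in its own term and lose at most $\sum_{t'>t}\omega_{t'}<\omega_t/3$ in the others. This rule determines $S$ inductively. The sets obtained for $A$ and $A\cup\{z\}$ agree outside $z$, so $\partial_z(A)$ is $1/2$ if $o\in S$ and zero otherwise.

By induction, no copy of a false gate lies in $S$, which proves the upper bound. If every gate has more than $r$ copies in $A$, then all available copies of all true gates lie in $S$. For $q\le1/8$, the probability that this condition fails or that $o$ is absent is at most $g(4q)^r+q\le5q$. This proves the lower bound. □

Without weights, we must amplify signals as well as protect them. Replication does both.

**Lemma 12.** *Fix $\lambda>1$. Given a monotone formula of depth $D$ for $F$, we can construct in time $\mathrm{poly}(M,2^D)$ an unweighted game that realizes $F$, with constants depending only on $\lambda$.*

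*Proof.* Write $\lambda=a+1+\delta$, where $a\ge0$ is an integer and $0<\delta\le1$. Take a clique $Z$ on $\lceil2\lambda\rceil+1$ vertices, and join every input to all of $Z$. The remaining vertices will form a tree rooted at $z$. Each tree vertex is joined to $a$ fixed vertices of $Z$. Some also have *bonus edges*, to inputs or to one further vertex of $Z$.

Suppose first that $Z\subseteq A$. The set $Z$ maximizes $v$ among its own subsets. By supermodularity, $v(S\cup Z)-v(S)\ge v(Z)-v(S\cap Z)\ge0$ for all $S$. Once $Z$ participates, adding an input is also profitable. We may therefore fix $Z\cup(A\cap X)$ as participants and optimize over the tree.

For a tree vertex $y\ne z$, define its *signal* $\sigma(y)$ as the amount by which the participation of its parent raises the optimal contribution of its subtree, counting the edge to the parent. If $y\notin A$, then $\sigma(y)=0$. For any tree vertex $y$, let $\mathrm{in}(y)$ be the sum of its children's signals plus the number of its bonus neighbors in $A$. Apart from the edge to its parent, including $y$ rather than excluding it gains $\mathrm{in}(y)-1-\delta$. Thus, for $y\in A$,
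$$\sigma(y)=\max\{0,\mathrm{in}(y)-\delta\}-\max\{0,\mathrm{in}(y)-1-\delta\},$$
which is $\mathrm{in}(y)-\delta$ truncated to $[0,1]$. Likewise, $\partial_z(A)=\max\{0,\mathrm{in}(z)-1-\delta\}$.

Choose integers $r\ge0$ and $J$ with $r\delta<1\le(r+1)\delta$ and $J(1-r\delta)\ge2$. A *branch* is a descending path of $r+1$ tree vertices. If its bottom vertex receives a total of at most $1$, its top vertex sends $0$. If its bottom vertex receives $2$ and the whole branch is present, its top vertex sends $1-r\delta$. We build a tree for each subformula recursively.

- For $f\vee f'$, place $J+1$ copies of the tree for $f$ and $J+1$ copies of the tree for $f'$ below a new root.
- For $f\wedge f'$, place $J+1$ branches below a new root. Below the bottom of each branch, place a copy of the tree for $f$ and a copy of the tree for $f'$.
- For a variable $x_j$, place $J+1$ branches below a new root. Give the bottom of each branch two bonus edges, one to input $j$ and one to $Z$.

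Place three copies of the tree for $F$ below $z$. The whole tree has $2^{O(D+1)}$ vertices.

By induction, the root for a false subformula always sends $0$. All signals are at most $1$, so $\partial_z(A)\le\gamma F(x)$ with $\gamma=2-\delta$. This bound also holds when $Z\not\subseteq A$, since $\partial_z(A)\le\partial_z(A\cup Z)$.

For the lower bound, condition on $Z\subseteq A$. We claim that, for $q$ below a constant $q_0>0$, the root for a true subformula fails to send $1$ with probability at most $2q$. By induction, it has $J+1$ children that each, independently, send at least $1-r\delta$ except with probability at most $(r+1)q+4q$. The root sends $1$ if it is present and at most one of these children fails. Its failure probability is therefore at most
$$q+\binom{J+1}{2}(r+5)^2q^2,$$
which is at most $2q$ for a suitable $q_0$. This proves the claim.

So if $F(x)=1$ and $q\le q_0$, then $\partial_z(A)=\gamma$ with probability at least $1-(|Z|+6)q$. Take $\alpha=\max\{|Z|+6,1/q_0\}$. □

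It remains to encode an arbitrary circuit in a monotone function.

**Lemma 13.** *Fix $\alpha\ge1$. Let $C$ be a circuit of size $s$ with $m$ inputs, and let $k\ge1$ be an integer. Put $R=\lceil100\alpha(k+2)^2\rceil$ and $M=R\cdot2^{\lceil m/k\rceil}$. In time $\mathrm{poly}(M,s)$, we can construct a monotone circuit for a function $F$ of $M$ variables such that every game realizing $F$ with constants $\gamma,\alpha$ satisfies*
$$|\psi-k-\mathrm{acc}(C)|\le\frac1{100}\quad\text{and}\quad\psi\le k+1,\qquad\text{where }\psi=\frac{(M+1)\phi_z}{\gamma}.$$
*If $C$ is a formula, we can construct a monotone formula for $F$ of depth $O(\log(Ms))$.*

*Proof.* Index the variables by pairs consisting of a position in $\{1,\dots,R\}$ and a label in $\{0,1\}^{\lceil m/k\rceil}$, ordered lexicographically. Set $F(x)=1$ if $x$ has fewer than $k$ zeros, and $F(x)=0$ if it has more than $k$. If it has exactly $k$, concatenate their labels in order and apply $C$ to the first $m$ bits. This function is monotone.

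Clearly $F$ has a circuit of size $\mathrm{poly}(M,s)$. If $C$ is a formula, the depth can be made $O(\log(Ms))$, by balancing $C$ [17] and locating the zeros with logarithmic-depth counting circuits.

We remove negations by Berkowitz's method [4]. Let $\mathrm{Th}_t$ test whether at least $t$ of its arguments are ones. Sorting networks [1] give efficiently constructible monotone circuits of depth $O(\log M)$ for these functions. Push all negations to the inputs, and replace $\neg x_j$ by $\mathrm{Th}_{M-k}$ of the other variables. The resulting function $F'$ agrees with $F$ on inputs with exactly $k$ zeros. Hence $F=\mathrm{Th}_{M-k+1}\vee(\mathrm{Th}_{M-k}\wedge F')$. In the formula case, this circuit has logarithmic depth and unfolds into a formula of polynomial size.

Let $\eta$ be the fraction of inputs with exactly $k$ zeros that $F$ accepts. For a uniformly random such input, two zeros share a position with probability at most $\binom k2/R\le1/200$. Given that the positions are distinct, the labels are independent and uniform. So $|\eta-\mathrm{acc}(C)|\le1/200$.

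Let $\pi_j(q)=\binom Mjq^j(1-q)^{M-j}$ be the probability that exactly $j$ inputs are absent. Then
$$\int_0^1\pi_j(q)\,dq=\frac1{M+1},\qquad\int_0^1q\,\pi_j(q)\,dq=\frac{j+1}{(M+1)(M+2)}.$$
Combining Definition 10 with (1), for $q=1-p$, gives
$$k+\eta-\frac{\alpha(k+1)(k+2)}{2(M+2)}\ \le\ \psi\ \le\ k+\eta.$$
The subtracted term is at most $1/200$. □

*Proof of Theorem 9.* Combine Lemma 13 with Lemma 11 for circuits, or with Lemma 12 for formulas. The construction time and the length of the resulting game are at most $(Ms)^{c_0}$, where $c_0\ge1$ is independent of $C$ and $k$. If $\varepsilon\le1/(20(k+1))$, an $\varepsilon$-approximation to $\phi_z$ determines $\psi$ within $1/20$, and hence estimates $C$.

Taking $k=m$ gives $M=O(m^2)$. This proves (b) and the forward direction of (a).

For (c), put $\kappa=1/(82c_0)$ and $k=\lfloor1/(20\varepsilon)\rfloor-1$. Since $\varepsilon<1/80$, we have $k\ge1/(40\varepsilon)$. Thus $Ms=O(2^{41\varepsilon m})$. Constructing the game and running the assumed algorithm take time $O(2^{41c_0\kappa m})=O(2^{m/2})$.

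For the converse in (a), compute $V=\partial_z(N\setminus\{z\})$. As observed in [9], every marginal contribution of $z$ lies in $[0,V]$, and $\phi_z\ge V/n$ because $z$ arrives last with probability $1/n$. If $V=0$, output zero.

Otherwise, consider the promise problem of distinguishing $\phi_z/V\ge t+1/j$ (yes) from $\phi_z/V\le t$ (no), with $j$ given in unary. By sampling and Hoeffding's inequality it lies in promise-BPP, so by hypothesis it has a deterministic polynomial-time algorithm. Run this algorithm with $j=\lceil n/\varepsilon\rceil$ and $t=0,1/j,\dots,1$. The first $t$ that receives the answer no satisfies $|t-\phi_z/V|\le1/j$. Thus $tV$ is an $\varepsilon$-approximation. □

Theorem 9(c) limits the exponent of a deterministic approximation scheme, but it does not decide whether these games have one that runs in polynomial time for each fixed $\varepsilon$. We also leave open whether an FPTAS exists at the threshold $b=c/2$, or on bounded-degree graphs in the hard range of Theorem 4.
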